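# The First-Order Oracle Complexity of Nonconvex Mini-Max Problems with a Fixed Number of Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of function values and gradients are needed to find an ε-stationary point of the maximum of m functions with bounded, Lipschitz continuous Hessians. The number m is fixed, the initial gap is bounded, and the dimension is unrestricted. Stationarity is measured by the SQP optimality function, so complementarity must hold to order ε².

We give a secant trust-region algorithm whose exponent in 1/ε is at most 2 − e^{−Cm}, with no nondegeneracy assumption. For large m we prove that every deterministic algorithm has exponent at least 2 − 2e^{−cm}, and every randomized algorithm has exponent at least 2 − C(log m)/m. Both lower bounds hold for quadratic functions. Thus the classical rate ε⁻² can be beaten for every fixed m, but the gain vanishes as m grows, even with randomization. Only oracle calls are counted.

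*Mathematics subject classification:* 90C47, 90C26, 90C60, 68Q25.

## 1. Introduction

Worst-case design, Chebyshev fitting and exact penalty methods all lead to the problem

$$\min_{x\in\mathbb R^n}\ \Psi(x)=\max_{1\le i\le m}f_i(x),\tag{1.1}$$

often with many variables and few functions. It is equivalent to minimizing z subject to f_i(x) ≤ z. El-Sobky and Abotahoun [1] apply a trust-region method to this reformulation without assuming linearly independent gradients. They close by asking how secant approximations of the Hessian of the Lagrangian could give a more efficient method. We ask how much any use of gradient differences can achieve.

Suppose that the Hessians are bounded by L and are M-Lipschitz, and that Ψ(x₀) − inf Ψ ≤ Δ. One oracle call returns all values f_i(x) and gradients ∇f_i(x). With λ ranging over the unit simplex, define the KKT residual

$$\mathcal C(x)^2=\min_\lambda\Big\{\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|^2+2L\sum_i\lambda_i\big(\Psi(x)-f_i(x)\big)\Big\}.\tag{1.2}$$

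We call x *ε-stationary* if 𝒞(x) ≤ ε. By duality,

$$\min_s\Big\{\max_i\big(f_i(x)+\nabla f_i(x)^Ts\big)+\tfrac L2\|s\|^2\Big\}=\Psi(x)-\frac{\mathcal C(x)^2}{2L},\tag{1.3}$$

and the minimizer is a combination of the gradients with L‖s‖ ≤ 𝒞(x). So 𝒞 measures the decrease predicted by the SQP, or prox-linear, subproblem.

Earlier complexity results fall into three groups.

The first group uses only Lipschitz gradients. Repeating the step (1.3) takes O(LΔε⁻²) calls; see [2, 3].

The second group treats m = 1, where Lipschitz Hessians allow O(ε^{−7/4}) calls [4, 5]. This is optimal for deterministic [6] and for randomized [7] algorithms.

The third group treats constraints. Hinder and Ye [8] reach Fritz John points in O(ε^{−7/4}) trust-region steps, using exact Hessians and complementarity of order ε. Xu [9] shows that a bounded number of convex constraints costs almost nothing relative to the classical first-order rates. Closest to our work, Hamaguchi, Marumo and Takeda [10] prove a deterministic Ω(ε⁻²) bound for a quadratic objective over a known polytope. They do not restrict the number of constraints.

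Fix L, Δ > 0 and M ≥ 0. Let α_m be the infimum of those α for which some deterministic algorithm needs O(ε^{−α}) calls, uniformly in n. Define α_m^{rand} likewise for algorithms that succeed with probability 2/3. We prove that, for absolute constants c, C, m₀,

$$2-2e^{-cm}\le\alpha_m\le2-e^{-Cm},\qquad 2-\frac{C\log m}{m}\le\alpha_m^{\rm rand}\le\alpha_m.\tag{1.4}$$

The upper bounds hold for all m, and the lower bounds for m ≥ m₀. In particular, a fixed number of quadratics rules out the rate ε^{−7/4} for all first-order methods. A single call returning Hessians would determine such an instance completely.

The constants are far from optimized, and the hard instances have very large dimension. The lower bounds concern (1.2), and say nothing about tests with a looser complementarity tolerance.

Several tools are borrowed:

- Subspace minimization and resisting oracles go back to [11]. The matrix update is a projected form of Powell's symmetric update [12].
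- Hidden descent paths in fixed dimension appear in [13, 14]. Circuits are simulated by quadratic programs in [15].
- Our communication problem combines pointer chasing [16] with sparse set disjointness [17], in the spirit of [18].
- Gaussian perturbations are used for matrix-vector lower bounds in [19].

All norms are Euclidean or spectral, unless marked F for Frobenius. We write 𝔹 for the unit ball, and a ≲ b means a = O(b).

Section 2 describes the algorithm and Section 3 analyses it. Section 4 constructs the hard problems. Section 5 lists what remains open.

## 2. Algorithm Outline

Measure x in units of ε/(2L) and function values in units of ε²/(4L). Then L = 1 and ε = 2, while Δ and M become 4LΔ/ε² and Mε/(2L²). In these units put

$$R=\min\{\Delta,(100M)^{-1/3}\},$$

and suppose that R ≥ 1. Fix h > 0 with Mh√n ≤ 1/(100R²).

### 2.1. The secant model

At an iterate x we use

$$q_i(s)=f_i(x)+\nabla f_i(x)^Ts+\tfrac12s^TB_is,\qquad Q=\max_iq_i .$$

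Let 𝒞_Q be (1.2) for this model, with L = 1. To *add* a unit vector v orthogonal to the current subspace V, call the oracle at x + hv and set

$$r_i=P_{V^\perp}\Big(\frac{\nabla f_i(x+hv)-\nabla f_i(x)}h-B_iv\Big),\qquad B_i\leftarrow B_i+r_iv^T+vr_i^T-(r_i^Tv)vv^T.\tag{2.1}$$

This does not change the action of B_i on V.

### 2.2. The main algorithm

**Algorithm 2.1.**

*Step 0.* Set x = x₀.

*Step 1.* Call the oracle at x. Set k = 0, s₀ = 0, V₀ = {0} and B_i = 0.

*Step 2.* If 𝒞_Q(s_k) ≤ 1, return x + s_k.

*Step 3.* If Q(0) − Q(s_k) ≥ R, replace x by x + s_k and go to Step 1.

*Step 4.* Using (2.1), add at most m vectors to obtain

$$V_{k+1}=V_k+\operatorname{span}\{\nabla q_i(s_k):1\le i\le m\}.$$

*Step 5.* Let s_{k+1} minimize Q(s) + ¼‖s − s_k‖ over s ∈ V_{k+1} with ‖s‖ ≤ 5R. Increase k and go to Step 2.

Step 5 is a nonconvex problem that needs no oracle calls. We do not bound its arithmetic cost.

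## 3. Global Convergence Analysis

**Assumptions.**

A₁. Each f_i is twice differentiable on ℝⁿ, with ‖∇²f_i‖ ≤ L.

A₂. Each ∇²f_i is M-Lipschitz.

A₃. Ψ(x₀) − inf Ψ ≤ Δ.

Implicit constants in this section depend only on m, and we use the units of Section 2.

Consider one inner loop, with final subspace V, and put H_i = ∇²f_i(x). Adding P_{V^⊥}H_iP_{V^⊥} to the final B_i changes nothing that the algorithm uses, so we do this for the analysis.

Take an orthonormal basis that starts with the added vectors. In the lower triangle of B_i − H_i, each column belonging to an added vector has norm at most Mh/2, and the other columns vanish. Hence

$$\|B_i-H_i\|\le Mh\sqrt n\le1/(100R^2),\qquad\|B_i\|\le2.\tag{3.1}$$

Write q_λ = Σλ_iq_i and B_λ = Σλ_iB_i. Let s₀, …, s_K be iterates at which the tests in Steps 2 and 3 both fail.

**Lemma 3.1.** *For 1 ≤ k ≤ K,*

$$Q(s_{k-1})-Q(s_k)\ge\tfrac18+\tfrac14\|s_k-s_{k-1}\|.\tag{3.2}$$

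*Moreover, there is a multiplier λ_k in the simplex, supported on the functions active at s_k, such that*

$$G_k:=\nabla q_{\lambda_k}(s_k)=e_k+g_k,\quad\|e_k\|\le\tfrac14,\quad g_k\in V_{k+1}\cap V_k^\perp,\quad\|g_k\|\le2\|s_k-s_{k-1}\|.\tag{3.3}$$

*Proof.* By induction, (3.2) and Step 3 give ‖s_{k−1}‖ < 4R. Let p solve (1.3) for Q at s_{k−1}. Then p ∈ V_k and ‖p‖ ≤ 𝒞_Q, where 𝒞_Q > 1.

The step p/(2𝒞_Q) has length at most ½. By (1.3) and ‖B_i‖ ≤ 2, it lowers Q by at least 𝒞_Q/4. Comparing it with s_k gives (3.2).

It follows that ‖s_k‖ < 4R, so the trust-region constraint is inactive. The optimality condition in Step 5 gives λ_k with ‖P_{V_k}G_k‖ ≤ ¼. Since ∇q_{λ_k}(s_{k−1}) ∈ V_k, the remaining component is g_k = P_{V_k^⊥}B_{λ_k}(s_k − s_{k−1}). It lies in V_{k+1} by Step 4. □

Choose 𝒦 ⊂ {1, …, K} with |𝒦| ≥ 2^{−m}K on which the active set is constant. Then

$$q_{\lambda_j}(s_l)=Q(s_l)\qquad(j,l\in\mathcal K).\tag{3.4}$$

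For W ⊂ 𝒦 define

$$D(W)=Q(s_{\min W-1})-Q(s_{\max W}),\quad\Lambda(W)=\operatorname{conv}\{\lambda_k:k\in W\},\quad v(W,\delta)=\operatorname{vol}_m(\Lambda(W)+\delta\mathbb B).$$

By Lemma 3.1, ‖s_j − s_l‖ ≤ 4D(W) and ‖G_j‖ ≤ 10D(W) for j, l ∈ W.

The next lemma says that, during slow progress, the multipliers fill much less volume over some short period than over the whole period.

**Lemma 3.2.** *Let u be a sufficiently large multiple of 4. Suppose that |W| = u¹³ and D(W) ≤ A|W|, where A ≤ u. Then some W′ ⊂ W satisfies*

$$|W'|=u,\qquad D(W')\le4Au,\qquad v(W',u^{-17})\lesssim u^{-1}v(W,u^{-17}).$$

*Proof.* Split W into 4u consecutive segments of equal size. At least half of them have D at most 2A times their size. Keep u of these, any two being separated by a full segment.

Split each kept segment into consecutive blocks of size u. In each segment at least u¹¹/8 blocks I satisfy D(I) ≤ 4Au. Call these blocks good.

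Let P_I project onto the sum of the spaces V_{j+1} ∩ V_j^⊥ with j ∈ I. Different blocks give orthogonal ranges. Put y₀ = s_{min W}.

Working from the last segment to the first, choose a good block I_a in segment a and put y_a = s_{min I_a}. We have ‖y_b − y₀‖ ≤ 4u¹⁴, so averaging over the good blocks allows us to require

$$\sum_{b>a}\|P_{I_a}(y_b-y_0)\|^2\le128u^{18}.$$

Fix a < b, j ∈ I_a and l ∈ I_b, and put d = y_a − y_b. Then g_lᵀd = 0 and |g_jᵀd| = |g_jᵀ(y_b − y₀)| ≲ u¹¹. Define the linear functionals

$$w(\lambda)=\tfrac12d^TB_\lambda d,\qquad\varphi_l(\lambda)=d^TB_\lambda(s_l-y_b),\qquad\varphi_j(\lambda)=d^TB_\lambda(s_j-y_a).$$

The norm of w is O(u²⁸), and the norms of φ_l and φ_j are O(u¹⁶).

Expand q_{λ_l} about y_b and q_{λ_j} about y_a. By (3.4),

$$w(\lambda_l)-w(\lambda_j)=2\big(Q(y_a)-Q(y_b)\big)-(G_j+G_l)^Td+\varphi_l(\lambda_l)+\varphi_j(\lambda_j).$$

By (3.2), Q(y_a) − Q(y_b) ≥ ‖d‖/4 + u¹²/32. With (3.3) this gives

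$$w(\lambda_l)-w(\lambda_j)\ge u^{12}/16-O(u^{11})+\varphi_l(\lambda_l)+\varphi_j(\lambda_j).\tag{3.5}$$

Put δ = u⁻¹⁷. There are two cases.

i) *Always |φ_l(λ_l)| ≤ u¹¹ and |φ_j(λ_j)| ≤ u¹¹.* By (3.5), the u sets Λ(I_a) have mutual distances ≳ u⁻¹⁶. Their δ-neighbourhoods are therefore disjoint, and one of them has volume at most v(W, δ)/u.

ii) *For some pair of blocks, |φ_l(λ_l)| > u¹¹.* The case of φ_j is symmetric. Put e = s_l − y_b, so that ‖e‖ ≲ u². For every j ∈ I_a, (3.4) gives

$$\varphi_l(\lambda_j)=\nabla q_{\lambda_j}(y_a)^Te-\big(Q(s_l)-Q(y_b)-\tfrac12e^TB_{\lambda_j}e\big)=O(u^4).$$

Thus φ_l varies by O(u⁴) on Λ(I_a) + δ𝔹, but by at least u¹¹/2 on Λ(W). A slab of relative width t contains at most a fraction mt of the volume of a convex body in ℝᵐ. Hence v(I_a, δ) ≲ u⁻⁷v(W, δ). □

**Lemma 3.3.** *Let β_m = ½·13^{−(18m+1)}. Then K ≲ R^{1−β_m}.*

*Proof.* Let b₁, …, b_m ∈ [0, 1] be the semi-axes of the John ellipsoid of Λ(W), padded with zeros. John's theorem gives v(W, δ) ≍ ∏ max(b_i, δ) for δ ≤ 1. Consequently

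$$\delta^m\lesssim v(W,\delta)\lesssim1,\qquad v(W,\delta^{1/13})\lesssim v(W,\delta)^{1/13}.\tag{3.6}$$

Let u be a large multiple of 4 and put u_t = u^{13^t}. We claim that every W of size u_{18m+1} has D(W) > u|W|.

Suppose not. Applying Lemma 3.2 repeatedly gives sets W = W_{18m+1} ⊃ … ⊃ W₁ with |W_t| = u_t. Its hypothesis persists because 4^{18m}u ≤ u₁. Put

$$\Phi_t=-\log v(W_t,u_{t-1}^{-17})/\log u_{t-1}.$$

Lemma 3.2 and (3.6) give Φ_{t−1} ≥ Φ_t + 1 − o(1) as u → ∞. But (3.6) also gives −o(1) ≤ Φ_t ≤ 17m + o(1). There are 18m steps, so this is a contradiction.

Take the largest multiple u of 4 with u_{18m+1} ≤ |𝒦|. If there is none, or it is too small for the claim, then K ≲ 1. Otherwise, cover at least half of 𝒦 by disjoint consecutive sets of size u_{18m+1}. The claim gives R > u|𝒦|/2 ≳ K^{1+2β_m}, and the bound follows. □

**Theorem 3.1.** *Assume A₁–A₃. In the original units, suppose that*

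$$R=\min\{4L\Delta/\varepsilon^2,\ (L^2/(50M\varepsilon))^{1/3}\}\ge1.$$

*Then Algorithm 2.1 returns an ε-stationary point after at most C_m LΔε⁻²R^{−β_m} oracle calls, where C_m depends only on m. In particular, α_m ≤ 2 − β_m/3.*

*Proof.* We work in the scaled units. On ‖s‖ ≤ 5R, Taylor's theorem and (3.1) bound the model errors by 0.34 in values and 0.18 in gradients. A returned point therefore satisfies

$$\mathcal C^2\le1+0.36+0.18^2+4(0.34)<4.$$

Each restart in Step 3 lowers Ψ by at least R/2. So there are at most 1 + 2Δ/R inner loops. By Lemma 3.3, each makes O(R^{1−β_m}) calls. □

Constraints h_j(x) ≤ 0, j = 1, …, p, as in [1], can be handled through the exact penalty function Ψ + ρ max{0, h₁, …, h_p}. This is a maximum of m(p+1) functions, and Theorem 3.1 applies to it whenever they satisfy A₁–A₃.

## 4. Hard Test Problems

We first build a smooth function of boundedly many variables whose critical points reveal the last of a long sequence of secret keys. We then express it by few quadratics. Finally we show that the keys must be found one after another.

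Fix a number of levels J and a key length κ. Implicit constants now depend only on J and κ, and the parameter E₀ is sufficiently large. With an absolute constant C₀ chosen below, put

$$E_{-1}=E_0,\qquad N_\ell=\lceil E_{\ell-1}^{1/119}\rceil,\qquad E_\ell=C_0N_\ell E_{\ell-1},\qquad\gamma=(119/120)^J.$$

Then E_ℓ ≍ N_ℓ^{120} and E₀ ≍ E_J^γ.

### 4.1. A function with hidden keys

Level ℓ has a block of variables θ_ℓ = (ζ, p⁰, p¹) ∈ [0,1]^{2κ+1}, with p⁰, p¹ ∈ [0,1]^κ. Within a level, write

$$N=N_\ell,\qquad z=(N+1)\zeta,\qquad r=1/(7N),\qquad p^{(i)}=p^{\,i\bmod2}.$$

A *key* is a point of {0, 1/N, …, 1}^κ.

We use smooth [0,1]-valued cutoffs, obtained by translating and rescaling fixed functions.

- χ is radially nonincreasing. It equals 1 for ‖p‖ ≤ r and vanishes for ‖p‖ ≥ 2r.
- ρ₀(z), …, ρ_N(z) sum to 1. Each ρ_i equals 1 for |z − i| ≤ 2/5 and vanishes for |z − i| ≥ 3/5.
- ω_i(z) equals 1 for |z − i| ≤ 3/5 and vanishes for |z − i| ≥ 4/5.

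As exceptions, ρ₀ = ω₀ = 1 for z ≤ 0, and ρ_N = ω_N = 1 for z ≥ N.

A *node* of level 0 is the pair of constants (F, Y) = (0, E₀). A node of level ℓ has keys a₁, …, a_N and children (F_i, Y_i), 0 ≤ i < N, of level ℓ − 1. All nodes of one level use the same block of variables. For i ≥ 1 put

$$\chi_i=\chi(p^{(i)}-a_i),\qquad B_i=\frac1\kappa\sum_{j=1}^\kappa\cos\frac{\pi(p^{(i)}_j-a_{i,j})}2 .$$

Put also χ₀ = 1, B₀ = 0 and X_i = ω_iχ_i. The node is the pair (F, Y), where Y = E_{ℓ−1}X_N and

$$\begin{aligned}F={}&C_1E_{\ell-1}\Big(z-N-1-2z\sum_{i=0}^N\rho_i\chi_i\Big)-E_{\ell-1}\sum_{i=1}^NX_i(B_i+\omega_{i-1}B_{i-1})\\&+\sum_{i=0}^{N-1}X_i\,\omega_{i+1}\,(F_i-Y_iB_{i+1}).\end{aligned}\tag{4.1}$$

Take C₀ = 6C₁ + 6. By induction, −E_ℓ ≤ F ≤ 0 on the unit cube.

For b ∈ [0,1], the last two sums and the term −bY together have z-derivative at most C₂E_{ℓ−1} in absolute value. Here C₂ depends only on the cutoffs. Take C₁ = 2C₂ + 2.

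Call a point of the cube *nearly critical* if, for each ℓ, the derivative in every feasible unit direction of block θ_ℓ is at least −N_ℓ^{115}.

**Lemma 4.1.** *For a node of level ℓ ≥ 1 and b ∈ [0,1], every nearly critical point of F − bY satisfies Y = E_{ℓ−1} and ‖p^{(N)} − a_N‖ ≤ r/2.*

*Proof.* We use induction on ℓ. Put G = F − bY.

Suppose that i ≥ 1 and ω_i(z) = 1. Then G depends on p^{(i)} only through χ_i and B_i, and it is nonincreasing in both. Moving p^{(i)} towards a_i does not decrease χ_i, and increases B_i at rate at least ‖p^{(i)} − a_i‖/κ. At a nearly critical point, therefore,

$$-\partial G/\partial B_i\gtrsim N^{117}\ \Longrightarrow\ \|p^{(i)}-a_i\|\lesssim N^{-2}\ \Longrightarrow\ \chi_i=1.\tag{4.2}$$

If z ∈ [i + 2/5, i + 3/5] with i < N, put I = {i, i+1}. Otherwise some ρ_i equals 1 near z, and we put I = {i}.

If χ_j ≤ N⁻² for all j ∈ I, then z > 0 and ∂_zG ≥ E_{ℓ−1}. This is impossible. Hence some χ_j with j ∈ I exceeds N⁻². If i ≥ 1, it follows that −∂G/∂B_i ≥ E_{ℓ−1}N⁻², and (4.2) gives χ_i = 1. For i = 0 this holds by definition.

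If I = {i, i+1}, then G equals F_i − B_{i+1}Y_i plus a constant, as a function of the lower blocks. By induction Y_i = E_{ℓ−2} ≳ N^{118}. Now (4.2) gives χ_{i+1} = 1.

Thus χ_j = 1 for all j ∈ I, and so ∂_zG ≤ −E_{ℓ−1}. This forces z = N + 1. Then I = {N}, and (4.2) completes the proof. □

From now on F denotes the function of a node of level J. Number all keys a¹, …, a^T recursively, in the order: child 0, a₁, child 1, a₂, …, a_N. Then

$$E_J^{1-\gamma}\lesssim\prod_\ell N_\ell\le T\le E_J.\tag{4.3}$$

By Lemma 4.1, a nearly critical point of F reveals a^T.

Expand the recursion (4.1). Each node acquires a *gate* Γ, the product of the factors X_iω_{i+1} of its ancestors. Gates of different nodes of one level have disjoint supports. Up to constant factors, a node of level ℓ contributes E_{ℓ−1}Γ times terms of six types:

$$z-N-1,\quad z\rho_i\chi_i,\quad X_iB_i,\quad X_i\omega_{i-1}B_{i-1},\quad X_NB^+\ (\ell<J),\quad X_i\omega_{i+1}B_{i+1}\ (\ell=1).\tag{4.4}$$

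Here B⁺ is the function B of the parent's next key. Write F = Σ_ℓ E_ℓF^{[ℓ]} accordingly.

The *guard* of a term is the largest number of a key occurring in one of its factors χ, including those in Γ. It is 0 if there is none. By the numbering, **a term with guard τ depends only on a¹, …, a^{τ+1}.**

Call a function of θ_ℓ, …, θ_J *admissible* if, when all coordinates lie in [−2, 3], its derivatives of order at most two satisfy

$$|\partial^\alpha A|\lesssim\prod_jN_j^{|\alpha_j|}.$$

Here α_j is the part of α in block j. Each F^{[ℓ]} is admissible.

### 4.2. Conversion to quadratics

For each scalar coordinate θ introduce t ∈ [1/3, 1/2], and put

$$v(t)=\frac{(1-t^2,\ 2t)}{1+t^2},\qquad\theta=\frac{25v_2(t)^2-9}7 .$$

The map t ↦ θ is a diffeomorphism onto [0,1], and it is Lipschitz on ℝ.

List the variables t from level J down to level 1, repeating each variable of level ℓ exactly D_ℓ = N_ℓ^{16} times. Call this list t₁, t₂, …. Put ȳ₀ = 1 and ȳ_j = ȳ_{j−1} ⊗ v(t_j). Let ō_ℓ be the last of these unit vectors at level ℓ.

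The squared entries of ō_ℓ are the probabilities of the outcomes of independent Bernoulli trials. Give each outcome the *address* θ̂ obtained by replacing each v₂(t)² by its empirical frequency. Let diag A be the diagonal matrix with entries A(θ̂). Then ō_ℓᵀ(diag A)ō_ℓ = 𝔼A(θ̂) is a Bernstein polynomial.

For admissible A and a coordinate of level j ≥ ℓ,

$$|\mathbb EA(\hat\theta)-A(\theta)|\lesssim N_\ell^{-7},\qquad|\partial\,\mathbb EA(\hat\theta)-\partial A(\theta)|\lesssim N_jN_\ell^{-7}.\tag{4.5}$$

Indeed, coordinates of θ̂ at level i have standard deviation O(N_i⁻⁸). Also, the derivative of a Bernstein polynomial is an expected difference quotient, here with step O(1/D_j).

Introduce vector variables y_j of the same dimensions as ȳ_j, with y₀ = 1. Let o_ℓ be the last one at level ℓ. Introduce also a second copy y′_j, o′_ℓ.

**Lemma 4.2.** *Suppose that*

$$F=\sum_\ell E_\ell\sum_{c=1}^{24\kappa}A_{\ell c}A'_{\ell c}\tag{4.6}$$

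*with admissible factors. Let C_{ℓc}, C′_{ℓc} be symmetric matrices within O(N_ℓ⁻²²) of diag A_{ℓc}, diag A′_{ℓc}. Then there are at most C₃κJ quadratics, with C₃ absolute, such that:*

*(a) their Hessians have norm at most ½, and Ψ(x₀) − inf Ψ ≲ E_J;*

*(b) if 𝒞(x) ≤ 1/6, with L = 1, then the top-level vector p^{(N)} computed from the t-coordinates of x is within r of a^T;*

*(c) x₀ is fixed, and the quadratics depend on the data only through the forms o_ℓᵀC_{ℓc}o_ℓ and o′_ℓᵀC′_{ℓc}o′_ℓ.*

*Proof.* **i) Construction.** Put r_j = y_j − y_{j−1} ⊗ v(t_j), and define r′_j likewise. Let ℓ(j) be the level of t_j. Define

$$G=\sum_jN_{\ell(j)}^{158}(1+t_j^2)(\|r_j\|^2+\|r_j'\|^2)+\sum_{\ell,c}E_\ell\,(o_\ell^TC_{\ell c}o_\ell)(o_\ell'^TC'_{\ell c}o'_\ell).$$

We use the following normalized blocks:

- each scalar 12t − 5;
- each vector o_ℓ/3;
- the stack of the other y_j of level ℓ, divided by 3√((2κ+1)D_ℓ);
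- the corresponding primed blocks.

Denote all of them by u. The *size* of a quadratic is the largest norm of its value, gradient and Hessian at 0.

We have the identity

$$(1+t_j^2)\|r_j\|^2=\|y_j-y_{j-1}\otimes e_1\|^2-4t_j\,y_j^T(y_{j-1}\otimes e_2)+t_j^2\|y_j+y_{j-1}\otimes e_1\|^2 .$$

For each variable t, sum the coefficients of t, and those of t², over its repetitions and over both copies. Collect these two sums, the square t², and the forms in (c), over level ℓ. Multiply them by N_ℓ⁻¹⁷ to obtain a vector h_ℓ(u) of O(κ) quadratics, each of size O(1/N_ℓ).

Then G(u) = f(u, h(u)), where f(u, w) is quadratic. Its part of level ℓ has size O(N_ℓ^{192}) and involves only blocks of levels ℓ and ℓ + 1.

Treat each w_ℓ as a new block of level ℓ. Let c₁, …, c_S be the components of

$$\pm N_\ell^{193}(w_\ell-h_\ell(u)),\qquad N_\ell^{194}(\|b\|^2-1)\quad\text{for every block }b\text{ of level }\ell .$$

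With a further variable η ∈ ℝ^S of mean η̄, the required quadratics are

$$f+S(\eta_a-\bar\eta),\qquad f+S(c_a+\eta_a-\bar\eta)\qquad(1\le a\le S).\tag{4.7}$$

The actual variable x consists of η and of N_ℓ^{98} times each block of level ℓ. In this variable all Hessians have norm O(N₁⁻²).

**ii) The constraints hold.** Suppose that some subgradient of Ψ at x has norm at most ½. Its η-components show that the two functions with index a have total weight between 1/(2S) and 3/(2S). Hence there are multipliers μ_a ∈ [0, 3/2] with these properties:

- μ_a = 0 if c_a < 0, and μ_a ≥ ½ if c_a > 0;
- the gradient of f + Σμ_ac_a in each normalized block of level ℓ has norm at most N_ℓ^{98}.

Let ϱ be the largest norm of a block, attained at level ℓ. If ϱ > 1, the ball constraint of that block contributes a gradient of norm at least N_ℓ^{194}ϱ. All other terms contribute O(N_ℓ^{193}ϱ), which is a contradiction. So ϱ ≤ 1.

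Next let e = w_ℓ − h_ℓ(u), and pair the w_ℓ-gradient with e. The equality constraints contribute at least N_ℓ^{193}‖e‖/2. The ball constraint contributes a nonnegative amount, because ‖h_ℓ‖ < 1. The function f contributes O(N_ℓ^{192}‖e‖). Hence e = 0, and the ball constraint on w_ℓ is inactive.

By the chain rule, in each block of u of level ℓ,

$$\nabla G+(\text{an outward normal to the unit ball})=O(N_\ell^{98}).\tag{4.8}$$

The minimum of Ψ over η is f + Σ max(c_a, 0), which is coercive. So Ψ has a minimizer. By the above, its value there is at least G ≥ −O(E_J).

For x₀ take all t = 1/2, y = y′ = ȳ, w = h(u) and η = 0. Then Ψ(x₀) = G = O(E_J). This proves (a) and (c).

**iii) The residuals are small.** Fix ℓ and put

$$P^2=\sum_{\ell(j)\le\ell}N_{\ell(j)}^{158}\|r_j\|^2 .$$

Move y linearly towards the point that agrees with it above level ℓ and has zero residuals at levels at most ℓ. This point lies in the balls, because ‖o_{ℓ+1}‖ ≤ 3, where o_{J+1} = 1.

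By the Cauchy–Schwarz inequality, a vector y_j of level i ≤ ℓ moves at speed O(N_i⁻⁷¹P). The first sum in G has derivative at most −2P². So (4.8) gives

$$P^2\lesssim\sum_{i\le\ell}(E_i+N_i^{98})N_i^{-71}P\lesssim N_\ell^{49}P .$$

The residual norms of level ℓ therefore sum to O(N_ℓ⁻⁷¹P) = O(N_ℓ⁻²²). Summing over the higher levels gives

$$\|y_j-\bar y_j\|\lesssim N_{\ell(j)}^{-22}.\tag{4.9}$$

The same holds for y′. In particular, the ball constraints on these vectors are inactive.

**iv) The point θ is nearly critical.** Vary one t of level ℓ, and move y and y′ so that all residual vectors stay fixed. Differentiating the recursion and using (4.9) gives

$$\|\dot y_j\|\lesssim D_\ell,\qquad\|\dot y_j-\dot{\bar y}_j\|\lesssim D_\ell N_\ell^{-22}.$$

Only levels i ≤ ℓ move. By (4.8), the derivative of G along this curve differs from ∂_tG by O(N_ℓ^{98}D_ℓ).

Along the curve, the first sum in G has derivative O(N_ℓ^{98}), by part iii). In the second sum, replace o, o′ by ō and the matrices by the diagonal ones. This changes the derivative by O(Σ_{i≤ℓ}E_iN_i⁻²²D_ℓ). With (4.5) we obtain

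$$\partial_tG=\theta'(t)\,\partial_\theta F+O(N_\ell^{114}).$$

By (4.8), θ is nearly critical for F. Lemma 4.1 now places p^{(N)} within r/2 of a^T.

Finally, let 𝒞(x) ≤ 1/6. By (1.3), Ψ(y) + ‖y − x‖² ≥ Ψ(x) − 𝒞(x)²/2 for all y. A minimizer of Ψ(y) + (3/2)‖y − x‖² therefore lies within 1/6 of x, and has a subgradient of norm at most ½. Applying ii)–iv) at that point proves (b). □

### 4.3. Deterministic algorithms

**Theorem 4.1.** *There are absolute constants c > 0 and m₀ with the following property. Let m ≥ m₀, and let U = LΔ/ε² be sufficiently large in terms of m. Then every deterministic algorithm needs at least c_mU^{1−e^{−cm}} calls to find an ε-stationary point, on some instance of m quadratics satisfying A₁ and A₃. Here c_m > 0 depends only on m.*

*Proof.* Take κ = 165. In (4.6) use one product per level, with A = F^{[ℓ]}, A′ = 1 and C′ = I. Let Z_{ℓτ} be the diagonal matrix of the terms of F^{[ℓ]} with guard τ. It vanishes for keys of level below ℓ.

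If a^τ is the key a_i of a node, put S_τ = {ΓX_i ≠ 0}. Let τ⁻ be the number of keys that precede all keys of that node and its descendants. The definitions give the following facts.

- Terms with guard τ vanish outside S_τ.
- Each point lies in at most 2J of the sets S_τ.
- With the earlier keys fixed, different values of a^τ give disjoint sets S_τ.
- If τ⁻ ≥ 1, then S_τ ⊂ S_{τ⁻}, and key τ⁻ has a higher level than key τ.

For ℓ at most the level of key τ, let Π_{ℓτ} project onto the coordinates of o_ℓ whose addresses lie in S_τ.

Consider an algorithm making T − 1 calls, and regard its output as query T. Let P_{ℓs} project onto the span of the o_ℓ-components of the first s queries. Define

$$C_\ell=\sum_{\tau=0}^T(I-P_{\ell\tau})Z_{\ell\tau}(I-P_{\ell\tau}).$$

Only terms with τ < s affect answer s. That answer therefore depends only on the first s queries and on a¹, …, a^s. So we may choose a^τ after seeing query τ.

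Let key τ have level j. The projector Δ_{ℓτ} = P_{ℓτ} − P_{ℓτ⁻} has rank at most τ − τ⁻ ≲ N_j^{120}. There are more than N_j^{165} candidates for the key, so we can arrange

$$\sum_{\ell\le j}\|\Pi_{\ell\tau}\Delta_{\ell\tau}\|_F^2\lesssim N_j^{-45}.\tag{4.10}$$

For τ = T we also exclude the candidate, if there is one, within r of the output's vector p^{(N)}.

It remains to check the hypothesis of Lemma 4.2. Fix ℓ, drop it from the notation, and let v be a unit vector. The projector P_τ is the sum of the at most J projectors Δ_σ with σ = τ, τ⁻, (τ⁻)⁻, …. For each of these, Π_τ ≤ Π_σ. Summing over keys of level at least ℓ, the bounded overlap and (4.10) give

$$\sum_\tau\|\Pi_\tau P_\tau v\|^2\lesssim\sum_\sigma\|\Pi_\sigma\Delta_\sigma v\|^2\lesssim\sum_{j\ge\ell}N_j^{-45}N_j\lesssim N_\ell^{-44}.$$

Here we used that each query number lies in at most N_j intervals (σ⁻, σ] of level j.

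Also Σ‖Π_τv‖² ≤ 2J, Z_τ = Π_τZ_τΠ_τ and ‖Z_τ‖ ≲ 1. The Cauchy–Schwarz inequality now yields

$$|v^T(C_\ell-\operatorname{diag}F^{[\ell]})v|\lesssim N_\ell^{-22}.$$

So Lemma 4.2 applies, and the output has 𝒞 > 1/6.

Take J = ⌊m/(165C₃)⌋, and repeat functions to reach exactly m. Rescale to L = 1 and ε = 1/6. Choose E₀ so that E_J ≍ U and the gap is at most U/36. Then (4.3) gives the theorem. □

### 4.4. Randomized algorithms

The preceding proof relies on exact orthogonality to the queries, which random queries defeat. We now divide the keys between two players, so that neither knows them. We then show that an oracle call conveys few bits from each player.

Take κ = ⌈2100/γ⌉. Then key τ has H_τ ≥ E_J^{17} possible values. Put q_τ = H_τ^{−2/3}.

For every τ and every possible value a of key τ, Alice and Bob each hold a *cell* (τ, a). A cell contains one bit, and one angle for each coordinate of each key with number at most τ + 1. For a key of level ℓ, these angles are multiples of π/(2N_ℓ) modulo 2π.

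Under the *reference law* μ, all entries are independent, the bits equal 1 with probability q_τ, and the angles are uniform.

Under the *true law*, the keys are independent and uniform, and a¹ is public. Both players' cells are drawn independently from μ, except for the cells (τ, a^τ). In those cells:

- both bits equal 1;
- Alice's angles are uniform;
- Bob's angles are chosen so that the two angles for coordinate j of key σ sum to πa^σ_j/2.

With probability 1 − O(Σ H_τq_τ²) = 1 − o(1), no other cell has both bits equal to 1. Call such inputs *regular*.

**Lemma 4.3.** *Alice and Bob can form admissible functions A_{ℓc} and A′_{ℓc} from their respective inputs, such that (4.6) holds for regular inputs.*

*Proof.* Divide the terms (4.4) of each level into at most twelve classes, by type and by the parity of i. Each term of F^{[ℓ]} is a product of a public function φ of the z-variables, some factors χ(p − a^τ), and at most one function B.

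Within a class, the supports of the functions φ lie in boxes separated by at least 2/5. Choose admissible functions φ̃, equal to 1 on these supports, with disjoint supports. Choose also a cutoff χ̃ equal to 1 on 2r𝔹 and supported in 3r𝔹.

Alice takes φ, and replaces each χ(p − a^τ) by the sum of χ(p − a) over her cells (τ, a) with bit 1. Bob does the same with φ̃, χ̃ and his own bits. For regular inputs, the product of these two sums is χ(p − a^τ).

If the term contains a function B, split B into its κ cosines and use

$$\cos(\pi p_j/2-\alpha-\beta)=\cos(\pi p_j/2-\alpha)\cos\beta+\sin(\pi p_j/2-\alpha)\sin\beta .$$

In the sum belonging to the guard τ, Alice multiplies summand a by her factor, with α read from her cell (τ, a). Bob does the same with β. If the guard is 0, the term is public and Alice takes B herself.

Finally, each player sums the corresponding factors over a class. Cross products vanish because the supports are disjoint. This gives at most 24κ products per level. Disjointness of the supports also gives admissibility. □

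**Lemma 4.4.** *Consider a protocol with at most T − 2 rounds, in each of which both players simultaneously send O(E_J²) bits. Under the true law, an output computed from the messages and public data equals a^T with probability o(1).*

*Proof.* Fix the randomness of the protocol. We compare it with an ideal process that maintains sets 𝒳 and 𝒴 of inputs, initially unrestricted. Draw the keys. For s = 1, …, T do the following.

1. Draw the contents x_s, y_s of the two cells (s, a^s) as in the true law. Let r_s be the probability of x_s in that cell under μ(·|𝒳), divided by its probability under μ. If r_s ≥ ½, restrict 𝒳 to inputs with this cell value. Define r′_s and treat 𝒴 likewise.
2. If the protocol has a round s, draw the two messages independently, using μ(·|𝒳) and μ(·|𝒴). Restrict 𝒳 and 𝒴 to the inputs that send them.

A history consists of the keys, these cell values and the messages. If all r_s, r′_s ≥ ½, telescoping shows that its true probability is its ideal probability times ∏ r_sr′_s. For every history of the ideal process, the ratio is therefore at least

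$$1-2\sum_s\big((1-r_s)_++(1-r'_s)_+\big).\tag{4.11}$$

In the ideal process, the set 𝒳 at the start of step s ≥ 2 is independent of a^s. Indeed, a^s first enters at step s − 1, and there 𝒳 is updated using x_{s−1} alone, whose angles are uniform. The same holds separately for 𝒴.

Each step increases 𝔼 log(1/μ(𝒳)) by O(E_J²). So this quantity is always O(E_J³).

Since μ is a product measure, the Kullback–Leibler divergences of the cell marginals of μ(·|𝒳) sum to at most log(1/μ(𝒳)). The expected divergence in cell (s, a^s) is thus O(E_J³/H_s).

Now (1 − r)₊² ≤ 2(r log r − r + 1), and the law of x_s is at most 1/q_s times its reference law. Hence

$$\mathbb E(1-r_s)_+\lesssim\big(E_J^3/(q_sH_s)\big)^{1/2}\le E_J^{-4/3}.$$

The same bound holds for r′_s. By (4.11) and T ≤ E_J, the two laws differ by o(1) in total variation. In the ideal process the messages are independent of a^T. □

Call a symmetric matrix *Gaussian* if its upper entries are independent and centred normal, with variance 1 off the diagonal and 2 on it.

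**Lemma 4.5.** *Suppose that a player holds symmetric d × d matrices M_i and vectors b_i, all of norm at most Z. Let O be Haar orthogonal, W_i Gaussian matrices and g_i standard Gaussian vectors, all independent. For ξ > 0 put*

$$\widetilde M_i=OM_iO^T+\xi W_i,\qquad\widetilde b_i=Ob_i+\xi g_i .$$

*A referee adaptively requests vectors b̃_i and products M̃_iv. Then the conditional law of answer s, given the earlier answers, can be simulated within total variation δ from a message of O(s log(2 + sZ/(ξδ))) bits.*

*Proof.* We may assume that v is a unit vector orthogonal to the vectors previously submitted to M̃_i. Let P project onto the orthogonal complement of those vectors. The component (I − P)M̃_iv is already known, by symmetry.

Given O and the past, PM̃_iv is Gaussian with mean Pz and covariance ξ²(P + vvᵀ), where z = OM_iOᵀv.

Let V be the span of v and all earlier requests and answers, so that dim V ≤ 2s. The likelihood of the past is unchanged when O is multiplied on the left by an orthogonal map fixing V. Given the past, we therefore have z = z_V + ρe. Here e is uniform on the unit sphere of V^⊥ and independent of (z_V, ρ).

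The player samples (z_V, ρ) from its conditional law. These are at most 2s + 1 numbers. They are rounded so that z moves by at most ξδ, and then sent. The referee draws e and the Gaussian noise. Rounding changes the law by at most δ.

A first request for b̃_i is treated in the same way, with z = Ob_i and covariance ξ²I. □

**Theorem 4.2.** *There are absolute constants C and m₀ with the following property. Let m ≥ m₀, and let U = LΔ/ε² be sufficiently large in terms of m. Suppose that a randomized algorithm finds an ε-stationary point with probability at least 2/3, on every instance of m quadratics satisfying A₁ and A₃. Then its worst-case number of calls is at least c_mU^{1−C(log m)/m}, where c_m > 0 depends only on m.*

*Proof.* Draw the inputs from the true law. Apply the construction of Lemma 4.2 to the diagonal matrices of the functions in Lemma 4.3.

Each of f, c₁, …, c_S is a sum of three quadratics:

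- a public one in (t, w);
- one in y, known to Alice;
- one in y′, known to Bob.

In the actual variables, rotate and perturb the y-parts as in Lemma 4.5. Do the same, independently, for the y′-parts. Use ξ = 1/(dE_J^{10}), where d is the dimension of y. Then form the functions (4.7).

With probability 1 − o(1), the inputs are regular and all perturbations have size at most E_J^{−10}. On this event the Hessians have norm at most 1, and coercivity is preserved. The largest-block argument in part ii) of Lemma 4.2 still shows, after undoing the rotations, that ϱ ≤ 2 wherever a subgradient has norm at most ½.

By the last paragraph of that proof, every point with 𝒞 ≤ 1/7 then has ϱ ≤ 3. This includes the minimizers. On the region ϱ ≤ 3, the perturbation changes values and gradients by o(1).

It follows that the gap remains O(E_J). Moreover, a (1/7)-stationary point is (1/6)-stationary for the unperturbed instance. Its t-coordinates therefore determine a^T.

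The rotations are taken about the fixed starting point x₀, so the starting point carries no information.

Suppose that the algorithm makes K calls. Its answers are determined by (S+1)(K+1) requests to each player: first the linear terms, then the Hessian products for each call.

We have log d ≲ N_J^{16}, and all coefficient norms are E_J^{O(1)}. Apply Lemma 4.5 with δ = E_J⁻². As long as there are at most T requests, each needs O(E_J²) bits, and the total error is o(1).

The algorithm thus gives a protocol with (S+1)(K+1) rounds that outputs a^T with probability at least 2/3 − o(1). By Lemma 4.4, (S+1)(K+1) > T − 2. Hence K ≳ E_J^{1−γ}.

Finally, take the largest J with C₃J⌈2100/γ⌉ ≤ m. Then γ = O((log m)/m), with an absolute constant. Rescaling as in Theorem 4.1 completes the proof. □

Theorems 3.1, 4.1 and 4.2 together give (1.4).

## 5. Concluding Remarks

Under A₁–A₃, secant information lowers the oracle exponent for the measure (1.2) below 2 for every fixed number of functions. No linear independence or strict complementarity is needed. For deterministic methods the best possible gain is e^{−Θ(m)}, and Algorithm 2.1 attains it up to the constant in the exponent. For randomized methods the gain also tends to zero, and for large m it lies between e^{−Cm} and C(log m)/m.

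Three questions remain open. The first is to close the randomized gap. The second is to find the smallest m with α_m > 7/4; our constants give only a very large bound for it. The third is whether the gain in Theorem 3.1 can be obtained with convex subproblems alone.
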